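# Minimax Uniform Rates for the Mean and the Volatility of a Time-varying Nonlinear Autoregression with ARCH Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax rates of uniform convergence, logarithmic factors included, for the conditional mean and variance of a time-varying nonlinear autoregression (tvNAR) of any order $d$ with ARCH errors. Let the mean be $\alpha$-Hölder, let the variance be $\beta$-Hölder, and put $D=d+1$. The rate for the mean is $(\ln n/n)^{\alpha/(2\alpha+D)}$, with no term due to nonstationarity. The rate for the variance is
$$\max\Big\{\Big(\frac{\ln n}{n}\Big)^{\frac{\beta}{2\beta+D}},\ \Big(\frac{\ln n}{n^2}\Big)^{\frac1{2+D/\beta+D/(2\alpha)}}\Big\}$$
for all $\alpha,\beta>0$. Both rates are attained almost surely, without local stationarity. The first needs two moments. The second needs four moments and an innovation density that is locally Lipschitz, but unknown. Adaptation to unknown smoothness is free for the mean, and costs a power of $n$ for the variance when the mean is rough.

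**Key words.** Nonstationary time series, Conditional variance, Minimax rates, Uniform convergence, U-statistics, Adaptation.

**Subject Classifications:** 62G08, 62G20, 62C20, 62M10.

## 1 INTRODUCTION

The dynamics of a long time series often change while it is being observed. Since Dahlhaus (1997), such changes have usually been described by letting the model depend on the rescaled time $i/n$. The nonparametric autoregression of this kind, studied by Vogt (2012), is
$$X_i=m(i/n,\mathbf X_{i-1})+U(i/n,\mathbf X_{i-1})\,\epsilon_i,\qquad i=1,\dots,n.\tag{1.1}$$
Here $\mathbf X_{i-1}=(X_{i-1},\dots,X_{i-d})$, and the $\epsilon_i$ are i.i.d. with mean zero and variance one. We write $V=U^2$, $D=d+1$ and $Z_i=(i/n,\mathbf X_{i-1})$.

Bourhattas and Laïb (2024, Theorems 4.3 and 4.4) consider kernel estimators of $m$ and $V$ under local stationarity and local ergodicity. Away from the endpoints of the time interval, they state the uniform almost sure rates
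$$\sqrt{\frac{\ln n}{nh^D}}+\frac1{n^\rho h^D}+h^2\qquad\text{and}\qquad\sqrt{\frac{\ln n}{nh^D}}+\frac1{n^{2\rho}h^{2D}}+h^\gamma.\tag{1.2}$$
The exponent $\gamma$ describes the regularity of $U$. The exponent $\rho\in(0,1]$ comes from the approximation by a stationary process, and in this model it is only known to be positive.

Similar middle terms occur in Vogt (2012) and, with a smaller order, for the local linear estimator of Park (2025). Kurisu (2022) avoids such a term for mixing, locally stationary functional covariates. Under local stationarity and physical dependence conditions, Zhang and Wu (2015) study kernel estimators, and Ding and Zhou (2025) study sup-norm optimal sieve estimators of the mean.

For the variance there is a further difficulty, namely the effect of the unknown mean. Smoothing squared residuals, as in Hall and Carroll (1989), Fan and Yao (1998) and Bourhattas and Laïb (2024), adds the squared error of the mean estimator to the bound. With independent data one can do better. Wang et al. (2008) found the minimax rate for a fixed univariate design, and Shen et al. (2020) for a random univariate design.

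In higher dimension the answer depends on the design density, even for a constant variance. Let $1<\alpha<D/4$. Robins et al. (2008) obtain the rate $n^{-4\alpha/(4\alpha+D)}$ when this density is smooth enough. When it is only bounded above and below, Aronow and Lopatto (2026) show that the minimax exponent drops to $2(\alpha+1)/(D+4)$; see also Dobriban et al. (2026). Related questions for treatment effects are treated by Kennedy et al. (2024), Hou and Li (2026) and Liu and Neykov (2026). All these results concern independent observations. To our knowledge, the minimax rate for the volatility of an autoregression with a rough mean has not been determined.

This paper gives the optimal form of both bounds in (1.2).

1. For the mean, we remove the middle term, cover the whole time interval and every smoothness, and need neither local stationarity nor more than two moments.
2. For the variance, we prove matching upper and lower bounds for all $\alpha$, $\beta$ and $d$. This is the main result.
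3. We show that no estimator of the variance adapts to $(\alpha,\beta)$.

The density of the regressors in (1.1) need not be smoother than Lipschitz. However, it is generated by $m$, $U$ and the *univariate* innovation density. Our main idea is to estimate these three functions crudely and to weight each observation by the inverse of its last $d$ estimated transition densities. The weighted design is nearly uniform, and a statistic built from close pairs then has a bias of fourth order in the preliminary errors.

Several tools are borrowed. U-statistics with projection kernels come from Robins et al. (2008), and their combination with local polynomials from Kennedy et al. (2024). Taking medians over groups goes back to Nemirovsky and Yudin (1983); see Lovas and Tukora (2026) for mixing data. Our lower bound uses moment matching as in Wang et al. (2008) and Shen et al. (2020), and weights whose squares sum to one as in Aronow and Lopatto (2026).

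Section 2 contains the assumptions and a decoupling lemma. The estimators are defined in Section 3, and the results are stated in Section 4 and proved in Section 5. Two annexes contain auxiliary proofs.

## 2 ASSUMPTIONS AND PROPERTIES OF THE TVNAR MODEL

### 2.1 Assumptions

Let $d\ge1$. We estimate $m$ and $V$ on $\mathcal Z=[0,1]\times S$, where $S=[0,1]^d$, and $\|\cdot\|$ is the supremum norm on $\mathcal Z$. An affine change of the observations maps any compact set of states into $S$. The initial state $\mathbf X_0$ is independent of the innovations and otherwise arbitrary.

Fix $L\ge2$ and put $R=L(L+1)+3$. Fix $\Lambda$ large enough for the standard normal law to satisfy the following conditions.

**(A1)** $m$ and $U$ are measurable, with $|m|\le L$ and $1/L\le U\le L$ everywhere.

**(A2)** The innovations have a density $f$ with $1/\Lambda\le f\le\Lambda$ on $[-R,R]$.

**(A3)** $\mathbb E\epsilon_1^4\le\Lambda$.

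**(A4)** $f$ is $\Lambda$-Lipschitz on $[-R,R]$.

For suitable constants, these follow from conditions (M1), (U1), (E1), (S2) and (E2) of Bourhattas and Laïb (2024).

For $\gamma>0$, the class $\mathcal H(\gamma)$ consists of the functions whose partial derivatives up to order $\lceil\gamma\rceil-1$ are bounded by $L$ on $\mathcal Z$, those of the highest order being Hölder on $\mathcal Z$ with exponent $\gamma-\lceil\gamma\rceil+1$ and constant $L$. Let $\Theta(\alpha,\beta)$ be the set of models satisfying (A1)–(A4) with $m\in\mathcal H(\alpha)$ and $V\in\mathcal H(\beta)$. No regularity is required outside $\mathcal Z$, so the process need not be locally stationary.

Constants $c,C$, including those in $\lesssim$ and $\asymp$, depend only on $d,L,\Lambda$, the smoothness indices and the polynomial degree used. All statements are for large $n$.

An event holds *with high probability* (w.h.p.) if its complement has probability $o(n^{-2})$, uniformly over the models considered. By the Borel–Cantelli lemma, a bound that holds w.h.p. holds almost surely for all large $n$.

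### 2.2 Transition densities and decoupling

Let $\mathcal F_i=\sigma(X_j:j\le i)$. Given $\mathcal F_{i-1}$, the density of $X_i$ is $p(\cdot\mid Z_i)$, where
$$p(y\mid z)=\frac1{U(z)}f\Big(\frac{y-m(z)}{U(z)}\Big).\tag{2.1}$$
Under (A1) and (A2), $(L\Lambda)^{-1}\le p(y\mid z)\le L\Lambda$ for $y\in[0,1]$ and all $z$. With $c_0=(L\Lambda)^{-d}$, it follows for $i\ge d$ that
$$\text{given }\mathcal F_{i-d},\text{ the density of }\mathbf X_i\text{ lies between }c_0\text{ and }1/c_0\text{ on }S.\tag{2.2}$$

Let $M$ be the power of two in $[n/\ln^2n,\,2n/\ln^2n)$. For $t=1,\dots,M$, *slot* $t$ is the set of $i$ with $(t-1)/M<i/n\le t/M$. Its nominal time is $u_t=(t-\frac12)/M$. Put
$$b=\Big\lfloor\frac n{8(2d+1)M}\Big\rfloor\asymp\ln^2n .$$
Cut the first $8b(2d+1)$ indices of each slot into eight consecutive stretches of equal length. The even-numbered stretches are the *blocks* of colours $1,2,3,4$.

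A block consists of $b$ consecutive segments of length $2d+1$. Let $I_t^s$ be the set of last indices of the segments in the block of colour $s$ of slot $t$. Thus $X_{i-2d},\dots,X_i$ belong to that block when $i\in I_t^s$.

Let $\mathbb P^*$ be the law under which the $4M$ blocks of observations are independent and each keeps its own distribution.

**Lemma 2.1.** *Under (A1) and (A2), the joint law of the blocks is within $4M(1-c_0)^b=o(n^{-2})$ of $\mathbb P^*$ in total variation.*

*Proof.* By (2.2), any $d$ consecutive steps of the Markov chain $(\mathbf X_i)$ contract total variation distance by a factor $1-c_0$. Each block is preceded by at least $bd$ unused indices. Hence its conditional law given the earlier blocks is within $(1-c_0)^b$ of its marginal law. Replace the conditional laws by the marginals one at a time. ∎

## 3 ESTIMATION OF THE CONDITIONAL MEAN AND VARIANCE

### 3.1 Notation

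Define
$$s_n(h)=\sqrt{\frac{\ln n}{nh^D}},\qquad a_n(\gamma)=\Big(\frac{\ln n}n\Big)^{\frac\gamma{2\gamma+D}},\qquad\kappa=\kappa(\alpha,\beta)=\Big(2+\frac D\beta+\frac D{2\alpha}\Big)^{-1},$$
$$r=r_n(\alpha,\beta)=\max\Big\{a_n(\beta),\Big(\frac{\ln n}{n^2}\Big)^\kappa\Big\},\qquad\alpha_*(\beta)=\frac{\beta D}{4\beta+2D}.$$
For large $n$, $r=a_n(\beta)$ exactly when $\alpha\ge\alpha_*(\beta)$.

A number is *dyadic* if it equals $2^{-j}$ for an integer $j\ge0$. Let $\mathbb H_n$ be the set of dyadic $h$ with $nh^D\ge\ln^4n$. Let $h_\gamma$ be the largest dyadic number not exceeding $(\ln n/n)^{1/(2\gamma+D)}$. Let $K$ be the power of two in $[10\ln n,20\ln n)$.

For dyadic $h$, partition $\mathcal Z$ into cubes of side $h$, using intervals closed on the right. We call these cubes *windows*. Fix a degree $\ell$ such that $\ell+1$ is at least as large as the smoothness indices under consideration. For a window $W$, let $\mathbf p=\mathbf p_W$ be the vector of monomials of degree at most $\ell$ in the coordinates that rescale $W$ to the unit cube, with $\mathbf p=0$ outside $W$. Let $\Gamma_0$ be the Gram matrix of these monomials on the unit cube. It is positive definite.

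A quantity left undefined by a singular matrix or a zero denominator is set to zero.

### 3.2 Local polynomial estimators

Given a colour $s$, a bandwidth $h\in\mathbb H_n$ and responses $y(Z_i,X_i)$, we define the *median fit* as follows. On a window $W=J\times A$, split the slots with $u_t\in J$ into $K$ groups according to $t$ modulo $K$. In each group, regress the responses on $\mathbf p(Z_i)$ by least squares, using the $i\in I_t^s$ with $Z_i\in W$. The fit on $W$ is $\hat\theta^\top\mathbf p$, where $\hat\theta$ is the coordinatewise median of the $K$ coefficient vectors.

*Colour 1.* Let $\hat m_h$ be the median fit of the responses $X_i$, and put $\tilde m=\hat m_{h_\alpha}$.

*Colour 2.* Let $\tilde V$ be the median fit of $(X_i-\tilde m(Z_i))^2$ with bandwidth $h_\beta$. Put $\tilde U=\max(\tilde V,L^{-2})^{1/2}$.

*Colour 3.* Let $i_t=\min I_t^3$. Let $\tilde f$ be the histogram density estimator, with bins of width $n^{-1/4}$, of the residuals $(X_{i_t}-\tilde m(Z_{i_t}))/\tilde U(Z_{i_t})$ for which $Z_{i_t}\in\mathcal Z$. Define $\tilde p$ by substituting $\tilde m,\tilde U,\tilde f$ in (2.1).

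### 3.3 The weighted close-pair estimator of the variance

This estimator uses colour 4. Let $h$ be the largest dyadic number not exceeding $r^{1/\beta}$, and let $\delta$ be the largest dyadic number with
$$n^2h^D\delta^Dr^2\le\ln n.\tag{3.1}$$
By Lemma 6.1 in Annex A, $T=M\delta$ and $N_0=h/(K\delta)$ are integers tending to infinity.

*Weights.* Put $k=\lfloor c_0b/2\rfloor$. For $i\in I_t^4$, set $\chi_i=1$ if $i$ is one of the first $k$ elements of $I_t^4$ satisfying $\mathbf X_{i-d-1}\in S$, and $\chi_i=0$ otherwise. If $\chi_i=1$ and $\mathbf X_{i-1}\in S$, then $Z_{i-1},\dots,Z_{i-d}\in\mathcal Z$, and we put
$$w_i=\frac1k\prod_{l=1}^d\frac1{\tilde p(X_{i-l}\mid Z_{i-l})}.$$
Otherwise $w_i=0$. The product flattens the design in the state variables, and the quota $k$ flattens it in time. Put $\bar Z_i=(u_t,\mathbf X_{i-1})$ and, when $\bar Z_i\in\mathcal Z$, $Y_i=X_i-\tilde m(\bar Z_i)$.

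*Pairs.* Partition $\mathcal Z$ into cubes of side $\delta$, called *cells*. For a cell $Q=J\times A$ with centre $z_Q$, let $\nu_Q$ be the product of the uniform laws on the $T$ nominal times in $J$ and on $A$. Let $\Pi_Q(z,z')$ be the kernel of the orthogonal projection of $L^2(\nu_Q)$ onto the polynomials of degree at most $2\ell$. If $i$ and $j$ belong to different slots and $\bar Z_i,\bar Z_j\in Q$, put
$$c_{ij}^Q=(T\delta^d)^{-2}\,w_iw_j\,\Pi_Q(\bar Z_i,\bar Z_j).$$
Otherwise $c_{ij}^Q=0$.

*Local fit.* Split the cells of a window $W$ of side $h$ into $K$ groups, according to the rank of their time interval modulo $K$. A group $\mathcal G$ has $N=N_0N_1$ cells, where $N_1=(h/\delta)^d$. For each group, compute
$$\Gamma=\frac1N\sum_{Q\in\mathcal G}\mathbf p(z_Q)\sum_{i,j}c_{ij}^Q\,\mathbf p(\bar Z_i)^\top,\qquad\mathbf y=\frac1N\sum_{Q\in\mathcal G}\mathbf p(z_Q)\sum_{i,j}c_{ij}^Q\,\frac{(Y_i-Y_j)^2}2.\tag{3.2}$$
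On $W$, set $\hat V=\hat\theta^\top\mathbf p$, where $\hat\theta$ is the coordinatewise median of the $K$ vectors $\Gamma^{-1}\mathbf y$.

## 4 MAIN RESULTS

### 4.1 Uniform convergence of the transition density estimator

The following bound, proved in Annex B, is all that the weights require.

**Proposition 4.1.** *Over $\Theta(\alpha,\beta)$, w.h.p.,*
$$\sup_{y\in[0,1],\,z\in\mathcal Z}\Big|\frac{p(y\mid z)}{\tilde p(y\mid z)}-1\Big|\le C\big(a_n(\alpha)+a_n(\beta)+n^{-1/5}\big).$$

### 4.2 Uniform convergence of the mean estimator

**Theorem 4.2.** *Assume (A1), (A2) and $m\in\mathcal H(\alpha)$, with $0<\alpha\le\ell+1$. There is $C_1=C_1(d,\ell,L,\Lambda)$ such that, w.h.p.,*
$$\|\hat m_h-m\|\le C_1\Big(\sqrt{\frac{\ln n}{nh^D}}+h^\alpha\Big)\quad\text{for all }h\in\mathbb H_n.\tag{4.1}$$
*Let $\hat h$ be the largest $h\in\mathbb H_n$ such that $\|\hat m_h-\hat m_{h'}\|\le4C_1s_n(h')$ for all $h'\le h$ in $\mathbb H_n$. This choice does not use $\alpha$, and $\|\hat m_{\hat h}-m\|\le Ca_n(\alpha)$ w.h.p.*

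### 4.3 Uniform convergence of the volatility estimators

**Theorem 4.3.** *Let $\alpha,\beta>0$, $m\in\mathcal H(\alpha)$ and $V\in\mathcal H(\beta)$.*

*(i) Under (A1)–(A3), $\|\tilde V-V\|\le C\big(a_n(\beta)+a_n(\alpha)^2\big)$ w.h.p.*

*(ii) Under (A1)–(A4), $\|\hat V-V\|\le Cr_n(\alpha,\beta)$ w.h.p. In particular,*
$$\sup_{u\in[0,1],\,x\in S}|\hat V(u,x)-U^2(u,x)|=O_{a.s.}\big(r_n(\alpha,\beta)\big).$$

### 4.4 Lower bounds

The infima below are over all estimators based on the whole trajectory.

**Theorem 4.4.** *For all $\alpha,\beta>0$ there is $c>0$ such that, for large $n$,*
$$\inf_{\check m}\sup_{\Theta(\alpha,\beta)}\mathbb P\big(\|\check m-m\|\ge c\,a_n(\alpha)\big)\ge\tfrac12,\qquad\inf_{\check V}\sup_{\Theta(\alpha,\beta)}\mathbb P\big(\|\check V-V\|\ge c\,r_n(\alpha,\beta)\big)\ge\tfrac12.$$

**Theorem 4.5.** *Let $\alpha<\alpha_*(\beta)$, $\alpha'>\alpha$ and $\beta'>\beta$. There is $c>0$ such that, for large $n$,*
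$$\inf_{\check V}\ \sup_{\Theta(\alpha',\beta)\cup\Theta(\alpha,\beta')}\mathbb P\big(\|\check V-V\|\ge c\,n^{-2\kappa(\alpha,\beta)}\big)\ge\tfrac14.$$
*Both $r_n(\alpha',\beta)$ and $r_n(\alpha,\beta')$ are smaller than $n^{-2\kappa(\alpha,\beta)}$ by a power of $n$. Hence no estimator is rate optimal on both classes.*

### Remarks and discussion

The first bound in (1.2) corresponds to $\alpha=2$, since its derivation expands $m$ to second order in time and state. It reaches $a_n(2)$ only if $\rho\ge(D+2)/(D+4)$. Theorem 4.2 has no such restriction, and Theorem 4.3(i) likewise removes the middle term of the second bound. Our estimators differ from the Nadaraya–Watson estimators in (1.2), about which we make no claim.

The bound in Theorem 4.3(i) is of order $a_n(\beta)$ when $\alpha\ge\beta D/(2\beta+2D)$, so (A4) is not needed in that range. For every smaller $\alpha$, part (ii) improves on it by a power of $n$. By Theorem 4.4, the rate $a_n(\beta)$ is attainable if and only if $\alpha\ge\beta D/(4\beta+2D)$.

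For independent data, the exponent $2\kappa$ appears in Shen et al. (2020) in dimension one, and in Kennedy et al. (2024) when the design law is known or estimated accurately enough. As $\beta\to\infty$ it tends to $4\alpha/(4\alpha+D)$. For $1<\alpha<D/4$, the sufficient condition of Robins et al. (2008) for that rate is a design smoothness above
$$\frac{\alpha(1-4\alpha/D)}{1+2\alpha/D+8(\alpha/D)^2};$$
see Dobriban et al. (2026). This is close to $\alpha$ when $D$ is large. In the autoregression, a Lipschitz innovation density suffices for all $\alpha$ and $D$.

The lower bounds hold even if the innovations are known to be Gaussian. We have not optimized constants, and the tuning of $\hat h$ and $\hat V$ uses $L$ and $\Lambda$.

## 5 PROOFS

All our estimators are functions of the blocks. By Lemma 2.1 we may work under $\mathbb P^*$, and we do so in Sections 5.1–5.3 and Annex B. An expectation involving a single block can still be computed from (1.1).

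### 5.1 Preliminary results

**Lemma 5.1.** *Assume (A1) and (A2). Let $\mu\in\mathcal H(\gamma)$ with $\gamma\le\ell+1$, and let $y$ be a deterministic function. Suppose that in model (1.1), on $\{Z_i\in\mathcal Z\}$,*
$$\big|\mathbb E[y(Z_i,X_i)\mid\mathcal F_{i-1}]-\mu(Z_i)\big|\le\Delta,\qquad\operatorname{Var}\big(y(Z_i,X_i)\mid\mathcal F_{i-1}\big)\le\sigma^2.$$
*Then, w.h.p., the median fits $\hat\mu_h$ of a given colour satisfy $\|\hat\mu_h-\mu\|\le C(s_n(h)+h^\gamma+\Delta)$ for all $h\in\mathbb H_n$, where $C=C(d,\ell,L,\Lambda,\sigma)$.*

*Proof.* Fix $h$, a window $W$ and a group. The group has $Mh/K$ equally spaced slots. This number tends to infinity uniformly, because $h\ge n^{-1/2}$. Put
$$n_h=bh^d\,Mh/K\asymp nh^D/\ln n,\qquad G=n_h^{-1}\sum_i\mathbf p(Z_i)\mathbf p(Z_i)^\top,$$
where $i$ runs over the sets $I_t^s$ of the group.

By (2.2) and a Riemann sum in time, $\mathbb EG\succeq c_0\Gamma_0/2$. The contribution of one block to an entry of $n_hG$ has second moment at most $Cb^2h^d$, by the Cauchy–Schwarz inequality. Since the blocks are independent, each entry of $G$ has variance at most $Cb/n_h\le C/\ln n$. Hence $G\succeq c_0\Gamma_0/4$ with probability at least $0.95$.

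Taylor's formula gives $\theta$ with $|\mu-\theta^\top\mathbf p|\le Ch^\gamma$ on $W$. Write $y_i=y(Z_i,X_i)$ and let $\mu_i$ be its conditional mean given $Z_i$. The least squares vector differs from $\theta$ by
$$G^{-1}\Big[\frac1{n_h}\sum_i\mathbf p(Z_i)(y_i-\mu_i)+\frac1{n_h}\sum_i\mathbf p(Z_i)\big(\mu_i-\theta^\top\mathbf p(Z_i)\big)\Big].$$
The summands of the first average are martingale differences within each block, and the blocks are independent. So this average has second moment at most $C/n_h$. The second average has expected norm at most $C(h^\gamma+\Delta)$.

By Markov's inequality, the error of the group is at most $C(s_n(h)+h^\gamma+\Delta)$ with probability at least $0.9$. Apply Lemma 6.2 and a union bound over the $\sum_{h\in\mathbb H_n}h^{-D}\le n$ windows. ∎

The next lemma is the reason why crude preliminary estimates suffice.

**Lemma 5.2.** *On a probability space $(\Omega,\mu)$, let $\Pi$ be an orthogonal projection of $L^2(\mu)$ with a bounded kernel, whose range contains $1$, $e_0$ and $e_0^2$. Suppose that, for some $\eta\le1$,*
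$$|g-1|\le C\eta,\qquad|e|\le C\eta,\qquad|e-e_0|\le C\eta^2.$$
*Then*
$$\Big|\iint\Pi(\omega,\omega')g(\omega)g(\omega')\big(e(\omega)-e(\omega')\big)^2\,d\mu(\omega)\,d\mu(\omega')\Big|\le C'\eta^4.$$

*Proof.* Put $\Pi^\perp=\mathrm{Id}-\Pi$. Since $\langle ge^2,g\rangle=\|ge\|_2^2$, half of the integral equals
$$\langle ge^2,\Pi g\rangle-\langle ge,\Pi(ge)\rangle=\|\Pi^\perp(ge)\|_2^2-\langle\Pi^\perp(ge^2),\Pi^\perp g\rangle.$$
The hypotheses give $|ge-e_0|\lesssim\eta^2$ and $|ge^2-e_0^2|\lesssim\eta^3$. Therefore $\|\Pi^\perp g\|_2\lesssim\eta$, $\|\Pi^\perp(ge)\|_2\lesssim\eta^2$ and $\|\Pi^\perp(ge^2)\|_2\lesssim\eta^3$. ∎

### 5.2 Proof of Theorem 4.2

Lemma 5.1 with responses $X_i$, $\mu=m$, $\Delta=0$ and $\sigma=L$ gives (4.1).

The rest is the argument of Lepski (1990). We have $h_\alpha\in\mathbb H_n$, and $h^\alpha\le s_n(h)$ for $h\le h_\alpha$. On the event (4.1), $h_\alpha$ therefore satisfies the condition defining $\hat h$. Thus $\hat h\ge h_\alpha$, and
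$$\|\hat m_{\hat h}-m\|\le\|\hat m_{\hat h}-\hat m_{h_\alpha}\|+\|\hat m_{h_\alpha}-m\|\le6C_1s_n(h_\alpha)\le Ca_n(\alpha).\qquad∎$$

### 5.3 Proof of Theorem 4.3

**Part (i).** By (4.1), $\|\tilde m-m\|\le Ca_n(\alpha)$ w.h.p. Condition on blocks of colour 1 for which this holds. On $\{Z_i\in\mathcal Z\}$, the response $(X_i-\tilde m(Z_i))^2$ has conditional mean $V(Z_i)+(m-\tilde m)^2(Z_i)$, and its conditional variance is bounded by (A3). Apply Lemma 5.1 with $\mu=V$, $h=h_\beta$ and $\Delta=Ca_n(\alpha)^2$.

**Part (ii).** Put $\eta=r^{1/4}$. By (4.1), Proposition 4.1 and Lemma 6.1(d), w.h.p.,
$$\|\tilde m-m\|\le C\eta,\qquad\sup_{[0,1]\times\mathcal Z}|p/\tilde p-1|\le C\eta.\tag{5.1}$$
Condition on blocks of colours 1, 2 and 3 for which (5.1) holds. Then $\tilde m$ and $\tilde p$ are deterministic, and the law of the blocks of colour 4 is unchanged. We study in turn the weights, the bias and the variance.

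**Lemma 5.3.** *We have $0\le w_i\le C/b$. There are numbers $\lambda_i\ge0$ with $\sum_{i\in I_t^4}\lambda_i=1$ for each $t$, and functions $g_i$ with $|g_i-1|\le C\eta$ on $S$, such that*
$$\mathbb E[w_i\phi(\mathbf X_{i-1})]=\lambda_i\int_S\phi(x)g_i(x)\,dx$$
*for every bounded measurable $\phi$.*

*Proof.* The first claim follows from (5.1), the lower bound on $p$ and $k\asymp b$.

By (2.2), the number of $i\in I_t^4$ with $\mathbf X_{i-d-1}\in S$ stochastically dominates a binomial variable with parameters $b$ and $c_0$. It is therefore smaller than $k$ with probability at most $e^{-c_0^2b/2}\le\eta$. Hence $k_t=\sum_{i\in I_t^4}\mathbb E\chi_i$ lies in $[(1-\eta)k,k]$. Set $\lambda_i=\mathbb E\chi_i/k_t$.

The variable $\chi_i$ is $\mathcal F_{i-d-1}$-measurable. Given this $\sigma$-field, the density of $\mathbf X_{i-1}$ is the product of the $d$ transition densities whose estimates appear in $w_i$. Consequently
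$$\mathbb E[w_i\phi(\mathbf X_{i-1})\mid\mathcal F_{i-d-1}]=\frac{\chi_i}k\int_S\phi(x)\,G_i(x,\mathbf X_{i-d-1})\,dx,$$
where $G_i$ is a product of $d$ ratios $p/\tilde p$. By (5.1), $|G_i-1|\le C\eta$ on $S\times S$. Take $g_i(x)=(k_t/k)\,\mathbb E[G_i(x,\mathbf X_{i-d-1})\mid\chi_i=1]$ if $\lambda_i>0$, and $g_i=1$ otherwise. ∎

Fix a window $W$ and a group $\mathcal G$. By Taylor's formula, there is $\theta$ with $|\theta|\le C$ and $|V-\theta^\top\mathbf p|\le Ch^\beta\le Cr$ on $W$.

Since $T\to\infty$, the Gram matrix under $\nu_Q$ of the rescaled monomials of degree at most $2\ell$ converges to a fixed positive definite matrix. Hence $|\Pi_Q|\le C$ on $Q\times Q$.

**Lemma 5.4.** *The statistics (3.2) satisfy $\mathbb E\Gamma=\Gamma_0+o(1)$ and $|\mathbb E(\mathbf y-\Gamma\theta)|\le Cr$.*

*Proof.* Fix a cell $Q=J\times A$ of $\mathcal G$. Let $\Omega$ be the set of pairs $\omega=(i,x)$ with $i\in I_t^4$, $u_t\in J$ and $x\in A$. Give it the probability measure
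$$\mu(\{i\}\times dx)=\lambda_i\,dx/(T\delta^d).$$
The image of $\mu$ under $\bar z(\omega)=(u_t,x)$ is $\nu_Q$. So $\Pi(\omega,\omega')=\Pi_Q(\bar z(\omega),\bar z(\omega'))$ is the kernel of the orthogonal projection of $L^2(\mu)$ onto the polynomials in $\bar z$ of degree at most $2\ell$.

On $\Omega$, define
$$g=g_i(x),\qquad e=m(i/n,x)-\tilde m(u_t,x),\qquad v=V(i/n,x).$$
A prime denotes evaluation at $\omega'$. Let $\Omega_{\ne}\subset\Omega^2$ be the symmetric set of pairs from different slots. Its complement has measure $1/T$.

By Lemma 5.3, the independence of the blocks and $\Pi1=1$,
$$\mathbb E\sum_{i,j}c_{ij}^Q\,\mathbf p(\bar Z_i)=\iint_{\Omega_\ne}\Pi\,gg'\,\mathbf p(\bar z)=\mathbf p(z_Q)+O(\eta+1/T+\delta/h).$$
As $N_0\to\infty$, the Riemann sum $N^{-1}\sum_Q\mathbf p(z_Q)\mathbf p(z_Q)^\top$ tends to $\Gamma_0$. This proves the first claim.

Next, $\epsilon_i$ is independent of $(w_i,\mathbf X_{i-1})$. Using symmetry to replace $(v+v')/2$ by $v$, we obtain
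$$\mathbb E\sum_{i,j}c_{ij}^Q\Big[\frac{(Y_i-Y_j)^2}2-\theta^\top\mathbf p(\bar Z_i)\Big]=\iint_{\Omega_\ne}\Pi\,gg'\,[v-\theta^\top\mathbf p(\bar z)]+\frac12\iint_{\Omega_\ne}\Pi\,gg'\,(e-e')^2.\tag{5.2}$$
Since $1/M\le\min(h,r)$, we have $|v-\theta^\top\mathbf p(\bar z)|\lesssim r+M^{-\min(\beta,1)}\lesssim r$. The first integral is thus $O(r)$.

Since $\delta\le h_\alpha$ and both are dyadic, $\tilde m$ is a polynomial of degree at most $\ell$ on $Q$. Let $m_Q$ be the Taylor polynomial of $m$ at $z_Q$ of degree $\lceil\alpha\rceil-1$, and put $e_0=(m_Q-\tilde m)(\bar z)$. Then $e_0$ and $e_0^2$ lie in the range of $\Pi$. By Lemma 6.1 and $1/M\le\min(\delta,r)$,
$$|e-e_0|\lesssim\delta^\alpha+M^{-\min(\alpha,1)}\lesssim\sqrt r=\eta^2.$$
Also $|e|\lesssim\eta+M^{-\min(\alpha,1)}\lesssim\eta$, by (5.1).

By Lemma 5.2, the last integral in (5.2), extended to all of $\Omega^2$, is $O(\eta^4)=O(r)$. The extension changes it by at most $C\eta^2/T\lesssim\eta^2br=o(r)$. So (5.2) is $O(r)$. Multiply by $\mathbf p(z_Q)$ and average over $Q$. ∎

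**Lemma 5.5.** *Every entry of $\Gamma$ and of $\mathbf y$ has variance at most $Cr^2$.*

*Proof.* Let $A$ range over the $N_1$ state cubes of the cells of $W$, and put
$$F_t(A)=\frac1{b\delta^d}\sum_{i\in I_t^4}(1+X_i^2)\,\mathbb I\{\mathbf X_{i-1}\in A\},\qquad B=\frac1{b\delta^d}.$$
By (2.2) and (A3),
$$\mathbb E\big[(1+X_i^2)^2\,\mathbb I\{\mathbf X_{i-1}\in A\}\mid\mathcal F_{i-d-1}\big]\le C\delta^d.$$
Distinct elements of $I_t^4$ are at least $2d+1$ apart, so successive conditioning gives
$$\mathbb EF_t(A)\le C,\qquad\mathbb E[F_t(A)F_t(A')]\le C\big(1+B\,\mathbb I\{A=A'\}\big).$$
Put $F_{tt'}=\sum_AF_t(A)F_{t'}(A)$. For distinct $t,t',t''$, independence yields
$$\mathbb EF_{tt'}\lesssim N_1,\qquad\mathbb E[F_{tt'}F_{tt''}]\lesssim N_1^2+N_1B,\qquad\mathbb EF_{tt'}^2\lesssim N_1^2+N_1B^2.$$

Each entry of $\Gamma$ or $\mathbf y$ has the form $\sum H_{tt'}$. The sum is over pairs of distinct slots lying in the same one of the $N_0$ time intervals of $\mathcal G$, and $H_{tt'}$ depends only on the blocks of those two slots. The bounds on $w_i$, $\Pi_Q$ and $\tilde m$ give $|H_{tt'}|\le CF_{tt'}/(NT^2)$.

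Terms with no common slot are independent. The variance is therefore at most
$$\frac{CN_0}{N^2T^4}\Big[T^3(N_1^2+N_1B)+T^2(N_1^2+N_1B^2)\Big]\lesssim\frac1{N_0T}+\frac1N\Big(\frac BT+\frac{B^2}{T^2}\Big).$$
By Lemma 6.1(a) and $bh^d\to0$,
$$\frac1{N_0T}=\frac K{Mh}\asymp bh^d\,\frac{\ln n}{nh^D}\lesssim r^2.$$
Finally $B/T\asymp1/(n\delta^D)\gtrsim1$. The remaining term is thus at most a constant times
$$\frac{K\delta^D}{h^D}\cdot\frac1{n^2\delta^{2D}}\asymp\frac{\ln n}{n^2h^D\delta^D}\asymp r^2.\qquad∎$$

By Lemmas 5.4 and 5.5 and Chebyshev's inequality, with probability at least $0.9$ the matrix $\Gamma$ has a bounded inverse and $|\mathbf y-\Gamma\theta|\le Cr$. In that case $|\Gamma^{-1}\mathbf y-\theta|\le Cr$.

The $K$ groups of a window use disjoint slots, so they are independent. Lemma 6.2 and a union bound over the $h^{-D}\le n$ windows complete the proof of Theorem 4.3. ∎

### 5.4 Proofs of Theorems 4.4 and 4.5

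Take $\mathbf X_0=0$ and standard normal innovations, and write $P_{m,V}$ for the law of the trajectory. Put
$$S'=\prod_{l=1}^d\Big[\frac{2l-1}{2d+1},\frac{2l}{2d+1}\Big].$$
These $d$ intervals are disjoint and do not contain $0$. Hence states visiting $S'$ at different times are made of disjoint sets of observations, all with positive indices.

Fix $\psi_0\in C^\infty$, supported in $(-\frac12,\frac12)^D$, with $0\le\psi_0\le1$ and $\psi_0(0)=1$. For a cube $W\subset[0,1]\times S'$ with side $h$ and centre $z_W$, put $\psi_W(z)=\psi_0((z-z_W)/h)$. Fix also $\varphi\in C^\infty$, supported in $(-1,1)^D$, with $\sum_{\mathbf k\in\mathbb Z^D}\varphi(z-\mathbf k)^2=1$ for all $z$.

Let $q\ge3$ be an integer with $2\kappa q>1$. Let $\zeta_{\mathbf k}$ be i.i.d. bounded variables whose first $q-1$ moments are those of $N(0,1)$; Gauss–Hermite quadrature provides such a law. Define
$$m_\zeta(z)=\sqrt\tau\,\psi_W(z)\sum_{\mathbf k}\zeta_{\mathbf k}\,\varphi(z/\delta-\mathbf k).$$
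In this subsection $h$, $\delta$ and $\tau$ are free parameters.

**Lemma 5.6.** *Let $1/n\le\delta\le h$, $n\delta^D\le1$ and $\tau\le1/8$. Let $V_0$ take values in $[1,2]$, and put $V_1=V_0-\tau\psi_W^2$. The mixture $\bar P=\mathbb E_\zeta P_{m_\zeta,V_1}$ satisfies*
$$\mathrm{KL}(\bar P,P_{0,V_0})\le C\big(\tau^2n^2h^D\delta^D+n\tau^q\big).$$

*Proof.* We use the chain rule, and bound each conditional Kullback–Leibler divergence by the $\chi^2$ divergence. Fix the observations before time $i$ and put $z=Z_i$. If $z\notin W$, the two conditional laws of $X_i$ coincide.

Let $z\in W$. Write $\phi^*$ for the density of $N(0,V_0(z))$, $\phi_\mu$ for that of $N(\mu,V_1(z))$, and $\|\cdot\|_*$ for the norm of $L^2(dy/\phi^*(y))$. Let $\pi$ and $\pi_i$ be the prior and posterior laws of $\zeta$. The conditional $\chi^2$ divergence is
$$\Big\|\int\phi_{m_\zeta(z)}\,d\pi_i-\phi^*\Big\|_*^2.$$
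Since $\frac12\le V_1\le V_0\le2$, the inequality $y^2\le\frac32(y-\mu)^2+3\mu^2$ gives
$$\|\partial_\mu^l\phi_\mu\|_*\le C_l\,e^{2\mu^2},\qquad l\ge0.\tag{5.3}$$

*Step 1: the prior.* If $\xi\sim N(0,\tau\psi_W(z)^2)$, then $\phi^*=\mathbb E\phi_\xi$. Under $\pi$, the variable $m_\zeta(z)$ is bounded by $C\sqrt\tau$ and has the same first $q-1$ moments as $\xi$. A Taylor expansion of $\mu\mapsto\phi_\mu$ at $0$, with (5.3), gives
$$\Big\|\int\phi_{m_\zeta(z)}\,d\pi-\phi^*\Big\|_*\le C\tau^{q/2}.$$

*Step 2: the posterior.* The density of $\pi_i$ with respect to $\pi$ is proportional to $\prod_{j<i}\mathcal L_j$, where
$$\ln\mathcal L_j=\frac{X_jm_\zeta(Z_j)-m_\zeta(Z_j)^2/2}{V_1(Z_j)},\qquad|\ln\mathcal L_j|\le C\sqrt\tau\,(1+|X_j|).$$
Let $\zeta'$ collect the $\zeta_{\mathbf k}$ with $\varphi(z/\delta-\mathbf k)\ne0$. It determines $m_\zeta(z)$. The factor $\mathcal L_j$ can depend on $\zeta'$ only on the event
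$$E_{ij}=\{Z_i\in W,\ Z_j\in W,\ |Z_i-Z_j|_\infty\le2\delta\}.$$
Put $\Sigma_i=\sum_{j<i}(1+|X_j|)\,\mathbb I_{E_{ij}}$.

Conditionally on the other coordinates of $\zeta$, the posterior density of $\zeta'$ with respect to its prior is at least $e^{-C\sqrt\tau\Sigma_i}$. Averaging over those coordinates preserves this bound. So the prior and posterior laws of $\zeta'$ are within $C\sqrt\tau\,\Sigma_i$ in total variation. By (5.3), $\|\phi_{m_\zeta(z)}-\phi_0\|_*\le C\sqrt\tau$, and therefore
$$\Big\|\int\phi_{m_\zeta(z)}\,d(\pi_i-\pi)\Big\|_*=\Big\|\int(\phi_{m_\zeta(z)}-\phi_0)\,d(\pi_i-\pi)\Big\|_*\le C\tau\Sigma_i.$$
Together with Step 1, this gives
$$\mathrm{KL}(\bar P,P_{0,V_0})\le Cn\tau^q+C\tau^2\sum_i\mathbb E_{\bar P}\Sigma_i^2.$$

*Step 3: counting close visits.* Under every $P_{m_\zeta,V_1}$, the transition densities are at most $Ce^{-y^2/8}$. The joint density of distinct observations with positive indices is thus bounded by the product of these envelopes. Visits to $S'$ involve disjoint observations, so for distinct $j,j'<i$,
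$$\mathbb E\big[(1+|X_j|)^2\,\mathbb I_{E_{ij}}\big]\le Ch^d\delta^d,\qquad\mathbb E\big[(1+|X_j|)(1+|X_{j'}|)\,\mathbb I_{E_{ij}\cap E_{ij'}}\big]\le Ch^d\delta^{2d}.$$
At most $2nh$ indices $i$ contribute, and for each of them at most $2n\delta$ indices $j$. Hence
$$\sum_i\mathbb E_{\bar P}\Sigma_i^2\le Cnh^D\big(n\delta^D+(n\delta^D)^2\big)\le Cn^2h^D\delta^D.\qquad∎$$

**Proof of Theorem 4.4.** We use Fano's inequality in the following form (see Tsybakov, 2009, Section 2.7). For laws $P_W$ indexed by a finite set $\mathcal W$, and any law $P_0$, every rule for identifying $W$ has average error probability at least
$$1-\frac{\max_W\mathrm{KL}(P_W,P_0)+\ln2}{\ln|\mathcal W|}.$$
Take $P_0=P_{0,1}$, and let $\mathcal W$ be a family of $\asymp h^{-D}$ disjoint cubes of side $h$ in $[0,1]\times S'$. In each case below, $\ln|\mathcal W|\asymp\ln n$, and the target functions are at mutual distance $\tau$. An estimator with error below $\tau/2$ identifies $W$.

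It therefore suffices to check that the models lie in $\Theta(\alpha,\beta)$ when a constant $c_1$ is small, and that the divergences are at most $Cc_1^2\ln n+o(1)$ with $C$ independent of $c_1$.

*(a) The mean.* Take $h=(\ln n/n)^{1/(2\alpha+D)}$, $\tau=c_1h^\alpha$ and $P_W=P_{\tau\psi_W,1}$. Then $\tau\psi_W\in\mathcal H(\alpha)$ for small $c_1$. The conditional divergence at time $i$ is at most $C\tau^2\,\mathbb I\{Z_i\in W\}$. By (2.2), the total is at most $C\tau^2nh^D=Cc_1^2\ln n$.

*(b) The variance, $\alpha\ge\alpha_*(\beta)$.* Take $h=(\ln n/n)^{1/(2\beta+D)}$, $\tau=c_1h^\beta$ and $P_W=P_{0,1-\tau\psi_W^2}$. The same calculation applies.

*(c) The variance, $\alpha<\alpha_*(\beta)$.* Put $\tau_0=(\ln n/n^2)^\kappa$ and
$$\tau=c_1\tau_0,\qquad h=\tau_0^{1/\beta},\qquad\delta=\tau_0^{1/(2\alpha)}.\tag{5.4}$$
Let $P_W$ be the mixture of Lemma 5.6 with $V_0=1$. All its components have variance function $1-\tau\psi_W^2$, so a lower bound under the mixture gives one under some component.

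The condition $\alpha<\alpha_*(\beta)$ implies $2\alpha<\beta$ and $\kappa D/\alpha>1$. Hence $\delta\le h$ and $n\delta^D\to0$. Also $\kappa/\alpha<2/D\le1$, so $n\delta\ge1$.

The derivatives of order $l$ of $m_\zeta$ and of $\tau\psi_W^2$ are bounded by $C_l\sqrt{c_1}\,\delta^{\alpha-l}$ and $C_lc_1h^{\beta-l}$. Thus all components lie in $\Theta(\alpha,\beta)$ for small $c_1$.

Finally, $\tau_0^2h^D\delta^D=\tau_0^{1/\kappa}=\ln n/n^2$ and $n\tau^q\to0$. Lemma 5.6 gives the required bound. ∎

**Proof of Theorem 4.5.** Use (5.4) with $\tau_0=n^{-2\kappa}$ and a single cube $W$. Take $V_0=1+\tau\psi_W^2$, so that $V_1=1$. As in case (c), $P_{0,V_0}$ belongs to $\Theta(\alpha',\beta)$ and every $P_{m_\zeta,1}$ belongs to $\Theta(\alpha,\beta')$.

Lemma 5.6 gives $\mathrm{KL}(\bar P,P_{0,V_0})\le Cc_1^2+o(1)\le\frac12$ for small $c_1$. By Pinsker's inequality, every test between these two laws has an error probability of at least $\frac14$ under one of them. Since $\|V_0-V_1\|=\tau$, the lower bound follows.

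The comparison of rates holds because $\kappa$ is strictly increasing in each argument, and $2\kappa(\alpha,\beta)<\beta/(2\beta+D)<\beta'/(2\beta'+D)$. ∎

## 6 ANNEX A

**Lemma 6.1.** *The quantities of Section 3.3 satisfy $n^{-1/2}\le r\le n^{-c}$ and the following bounds.*

*(a) $n^2h^D\delta^Dr^2\asymp\ln n$, $\ nh^Dr^2\gtrsim\ln n$ and $n\delta^D\lesssim1$.*

*(b) $\delta^{2\alpha}\lesssim r$ and $1/T\lesssim br$.*

*(c) $\delta/h\le n^{-c}$ and $\delta/h_\alpha\le n^{-c}$.*

*(d) $a_n(\alpha)+a_n(\beta)+n^{-1/5}\lesssim r^{1/4}$.*

*Proof.* The bounds on $r$ follow from its definition.

(a) From $r\ge a_n(\beta)$ we get $h^Dr^2\asymp r^{2+D/\beta}\ge\ln n/n$. So $\delta<1$, and by maximality (3.1) is an equality up to a factor $2^D$. Dividing gives $n\delta^D\lesssim1$.

(b) From $r^{1/\kappa}\ge\ln n/n^2$ we get $\delta^D\lesssim r^{1/\kappa-2-D/\beta}=r^{D/(2\alpha)}$. Since $D\ge2$, (a) gives $\delta^2\ge\delta^D\gtrsim(nr)^{-2}$. Hence $1/T\asymp b/(n\delta)\lesssim br$.

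(c) We have $\delta\lesssim n^{-1/D}$, $h\gtrsim n^{-1/(2\beta+D)}$ and $h_\alpha\gtrsim n^{-1/(2\alpha+D)}$.

(d) We have $a_n(\beta)\le r$ and $r^{1/4}\ge n^{-1/8}$. Moreover $a_n(\alpha)^4\le r$ for large $n$, because
$$\frac{4\alpha}{2\alpha+D}>\frac{4\alpha}{4\alpha+D+2\alpha D/\beta}=2\kappa.\qquad∎$$

**Lemma 6.2.** *Let $\hat\theta_1,\dots,\hat\theta_K$ be independent random vectors with $\mathbb P(|\hat\theta_j-\theta|_\infty\le x)\ge0.9$. Their coordinatewise median $\hat\theta$ satisfies $\mathbb P(|\hat\theta-\theta|_\infty>x)\le n^{-3.2}$.*

*Proof.* The median is within $x$ of $\theta$ whenever more than half of the vectors are. By Hoeffding's inequality, this fails with probability at most $e^{-2(0.4)^2K}\le n^{-3.2}$. ∎

## 7 ANNEX B (PROOF OF PROPOSITION 4.1)

Put $\Delta=a_n(\alpha)+a_n(\beta)$. The proofs of Theorems 4.2 and 4.3(i) do not use the proposition, and they give $\|\tilde m-m\|+\|\tilde U-U\|\le C\Delta$ w.h.p. Condition on blocks of colours 1 and 2 for which this holds.

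By (2.2) and Hoeffding's inequality, w.h.p. at least $c_0M/2$ of the points $Z_{i_t}$ lie in $\mathcal Z$. Condition also on the points $Z_{i_t}$. The residuals entering $\tilde f$ are then independent, with densities $y\mapsto\sigma_tf(\sigma_ty+\mu_t)$, where
$$\sigma_t=\frac{\tilde U}U(Z_{i_t})=1+O(\Delta),\qquad\mu_t=\frac{\tilde m-m}U(Z_{i_t})=O(\Delta).$$
By (A2) and (A4), these densities are within $C\Delta$ of $f$ on $[-R+1,R-1]$.

There are $O(n^{1/4})$ bins meeting $[-R+2,R-2]$. By Hoeffding's inequality, the relative frequency of each is within $\ln n/\sqrt M$ of its conditional mean, except with probability $2e^{-c_0\ln^2n}$. Hence, w.h.p.,
$$\sup_{|y|\le R-2}|\tilde f(y)-f(y)|\le C\big(\Delta+n^{-1/4}+n^{-1/4}\ln^2n\big)\le C(\Delta+n^{-1/5}).$$

For $y\in[0,1]$ and $z\in\mathcal Z$, the numbers $(y-m(z))/U(z)$ and $(y-\tilde m(z))/\tilde U(z)$ differ by at most $C\Delta$, and both lie in $[-R+2,R-2]$. Using (A4) again, we obtain
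$$|\tilde p(y\mid z)-p(y\mid z)|\le C(\Delta+n^{-1/5}).$$
Since $p(y\mid z)\ge(L\Lambda)^{-1}$, the proposition follows. ∎
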